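\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Complexity of Optimal Interest Forwarding\\ in the Multi-Armed Bandit Model with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Multi-Armed Bandit (MAB) model of interest forwarding, in which the cost of an interest is its delay. With independent priors and geometric discounting, the Gittins index solves the problem in polynomial time if costs are observed at once. We determine when this survives the delays. For every finite set of possible delays and every fixed rational discount factor, either each delay can be inferred after one slot and the Gittins rule is optimal, or optimal forwarding is PSPACE-complete. In particular, the classical discounted Bernoulli bandit becomes PSPACE-complete when its outcomes arrive one slot late. If the discount factor is part of the input, there is no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. On the positive side, the Gittins rule combined with a growing window is close to optimal for discount factors close to one, uniformly in the number of routers.
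\end{abstract}

\noindent\textbf{Key-words:} Content Centric Networks, Interest Forwarding, Bandits with Delays, Gittins Index, Computational Complexity

\section{Introduction}

In a Content-Centric Network (CCN) \cite{J09}, a user obtains a chunk of content by sending a request, called an interest, to a neighbour router. Several neighbours can usually answer, and the user learns which is the fastest only by trying them. Avrachenkov and Jacko \cite{AJ12} modelled this choice as a Multi-Armed Bandit (MAB) problem with an unusual feature: the cost of an action is the time that its feedback takes to arrive. They recalled that without delays the Gittins index \cite{G79} gives an optimal strategy by treating each router separately. For the model with delays they analysed heuristics instead. This leaves a basic question open. Is there an efficient optimal strategy, at least when the delays are short?

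We answer this question in the Bayesian discounted setting of the Gittins theorem, for every finite set of possible delays. If the routers answer after one or two slots, the problem is solvable in polynomial time. If one slot of propagation delay is added, so that they answer after two or three slots, it is PSPACE-complete. The main step is to show that a delay, however short, can create a deadline. A second reduction rules out a fully polynomial approximation scheme. We complement these results with a simple index strategy that is approximately optimal.

Regret under delays is by now well studied, both in general \cite{JGS13} and when the delay is the cost \cite{SCLM25}. Much less is known about optimal strategies. Eick \cite{E88} showed that a delayed bandit need not reduce to a stopping problem. Caro and Yoo \cite{CY10} proved indexability when outcomes are learnt in order. Guha, Munagala and P\'al \cite{GMP10} and Guha \cite{Gu26} gave constant-factor approximations over a finite horizon. We know of no earlier hardness result for the discounted Bayesian bandit with delays. The PSPACE-hardness of restless bandits \cite{PT99} does not apply, since it needs arms with specially designed dynamics, while ours are fixed coins of unknown bias. The closest results we know are the NP-hardness of budgeted learning \cite{MLG04} and of Pandora's box with batches and setup costs \cite{DKLP26}.

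Two ingredients are borrowed. The assignment game in Lemma~\ref{lem:game} adapts the reduction of Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW21} for online stochastic matching. Our index strategy samples ahead and stores the surplus outcomes, as in \cite{GMP10,JGS13}.

Section~\ref{sec:model} fixes the model and describes two index algorithms. Section~\ref{sec:optimal} states the complexity results, Section~\ref{sec:window} states the approximation bound, and Section~\ref{sec:conclusion} sums up. All proofs are in the Appendix.

\section{Model and interest forwarding strategies}
\label{sec:model}

A user has $K$ neighbour routers and sends one interest in each slot $t=0,1,2,\dots$, to a router $I_t$. The reply arrives at the beginning of slot $t+X_t$ and identifies its interest. The delays of router $k$ are independent draws from an unknown distribution $F_k$ on a finite set $S$ of positive integers. We assume $|S|\ge2$ and write $D=\max S$. So far this is the model of \cite{AJ12} with bounded delays.

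The distributions $F_1,\dots,F_K$ are drawn independently from known priors. Each prior has finite support and is given as a list of rational numbers. A strategy chooses $I_t$ from the \emph{history}, that is, from the past actions and the replies received so far. For a discount factor $\beta\in(0,1)$ the user minimizes
$$
J=\E\sum_{t\ge0}\beta^tX_t .
$$
We denote the minimum by $J^*$ and call a strategy $\eps$-optimal if $J\le J^*+\eps$. Randomization does not help, so strategies are deterministic unless stated otherwise.

Silence is informative. Let $m$ be the second largest element of $S$, which we call the \emph{lag}. The value $X_t$ is known in slot $t+m$, because an interest that is still unanswered then must have delay $D$. Let $J^0\le J^*$ be the optimal cost in the \emph{undelayed problem}, in which $X_t$ is revealed in slot $t+1$. If $m=1$, the two problems coincide.

Our hardness results use only the two delays $m$ and $D$. In this \emph{Bernoulli case} we call an interest a \emph{hit} if its delay is $m$ and a \emph{miss} otherwise. Let $\theta_k$ be the hit probability of router $k$, and let $Y_t=1\{X_t=m\}$. Then
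\begin{equation}\label{eq:JV}
J=\frac{D}{1-\beta}-(D-m)V,\qquad V=\E\sum_{t\ge0}\beta^tY_t,
\end{equation}
and in slot $t$ the user knows exactly $Y_0,\dots,Y_{t-m}$. This is the discounted Bernoulli bandit with outcomes $m-1$ slots late. We write $V^*$ for the maximum of $V$.

The Gittins index of router $k$ after $n$ observations is
$$
\nu_k(n)=\inf_{\sigma\ge1}\frac{\E\sum_{s<\sigma}\beta^sX'_s}{\E\sum_{s<\sigma}\beta^s}.
$$
Here $X'_0,X'_1,\dots$ are the subsequent delays of that router, $\sigma$ ranges over their stopping times, and the expectations are conditional on the $n$ observations. Following \cite{W92}, we use the running maximum $\bar\nu_k(n)=\max_{j\le n}\nu_k(j)$. In both algorithms below, ties go to the router with the smallest number.

\paragraph{Algorithm Gittins (undelayed problem)}
\begin{enumerate}
\item \textbf{for each slot $t\ge0$ do}
\item Let $n_k$ be the number of interests sent so far to router $k$.
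\item Send the interest to the router with the smallest $\bar\nu_k(n_k)$.
\item \textbf{end for}
\end{enumerate}

With delays, we limit the number of recent interests at each router by a window that grows with the experience of that router.

\paragraph{Algorithm windowed Gittins}
\begin{enumerate}
\item \textbf{Initialization:} Fix an integer $\kappa\ge1$.
\item \textbf{for each slot $t\ge0$ do}
\item Let $n_k$ be the number of interests sent to router $k$ up to slot $t-m$, and let $o_k$ be the number sent since then. Call $k$ \emph{open} if $o_k\le n_k/\kappa$, and \emph{closed} otherwise.
\item Send the interest to the open router with the smallest $\bar\nu_k(n_k)$. If no router is open, send it anywhere and exclude it from all counts and observations.
\item \textbf{end for}
\end{enumerate}

\section{Analysis of the optimal strategy}
\label{sec:optimal}

We consider two computational tasks. In both, the input contains the priors and an integer $\ell$ written in unary. The \emph{value problem} is to compute $J^*$ within $2^{-\ell}$. The \emph{forwarding problem} is to name the next router, given also the history, in such a way that the resulting strategy is $2^{-\ell}$-optimal. Hardness refers to polynomial-time Turing reductions. Our main result is the following dichotomy.

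\begin{theorem}\label{thm:main}
Fix the set $S$, with lag $m$, and a rational $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m=1$, the Gittins algorithm is optimal, and the value and forwarding problems are solvable in polynomial time.
\item[(b)] If $m\ge2$, both problems are solvable in polynomial space, and both are PSPACE-hard, even in the Bernoulli case. Producing the first $m$ actions of a $2^{-\ell}$-optimal strategy is already PSPACE-hard.
\end{enumerate}
\end{theorem}

Thus $S=\{1,1000\}$ is easy and $S=\{2,3\}$ is hard. For $m\ge2$, no efficiently computable correction of the Gittins index is optimal unless $\mathrm{P}=\mathrm{PSPACE}$. This holds although the arms are independent, the outcomes are learnt in order, and for $m=2$ only one outcome is missing at any decision.

Let us explain where the hardness comes from. The Gittins theorem relies on the fact that, under geometric discounting, the future looks the same from every slot. With delays, a few routers with two-point priors can act as a clock. The clock hands exactly $H$ slots to the remaining routers, which we call \emph{targets}, and then shuts them out.

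\begin{theorem}\label{thm:clock}
Consider the Bernoulli case with fixed $m\ge2$ and rational $\beta\in(0,1)$. There are rational constants $b\in(0,1/2]$, $\rho\in(0,1)$, $\Delta>0$ and $N_0$ with the following property. Let $H\ge1$ and $N\ge\max\{mH,N_0\}$ be integers. Take $K_0\ge1$ targets whose priors each put mass at least $1-\eta$ on $\theta=b$, where
\begin{equation}\label{eq:small}
K_0\,\eta\, b^{-H}\le\Delta .
\end{equation}
Let $W_i$ be the maximum of $\E\sum_{k=1}^H\rho^{k-1}Y_k$ in the undelayed problem with $H$ rounds on the targets alone, given that target $i$ is used first.

Then one can add $O(N)$ auxiliary routers, of two fixed types, so that
$$
0\le V^*-C-\beta^{m-1}\max_iW_i\le\frac{\beta^N}{1-\beta},
$$
where the auxiliary routers and the number $C$ depend only on $m,\beta,H,N$. Moreover, a strategy with $V\ge V^*-\eps$, where $\eps\le\Delta$, uses in slot $m-1$ a target $i$ such that
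$$
\beta^{m-1}\big(\max_jW_j-W_i\big)\le\eps+\frac{\beta^N}{1-\beta}.
$$
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Type A & Type B & Targets\\
\hline\hline
values of $\theta$ & $0$ or $1$ & $0$ or $b+\tau$ & $b$ with probability $\ge1-\eta$\\
prior mean & $p<b$ & $q<b$ & close to $b$\\
number & $L=H+O(1)$ & $2N$ & $K_0$\\
scheduled slots & $0,m,\dots,(L-1)m$ & all other slots & $m-1,2m-1,\dots,Hm-1$\\
\hline
\end{tabular}
\caption{The routers in Theorem~\ref{thm:clock}. Before slot $N$, optimal strategies follow this schedule until a hit of an auxiliary router is known.}
\label{tab:routers}
\end{table}

Table~\ref{tab:routers} shows the construction. A router of type A is just worth testing, but not while another such test is unresolved. These tests are therefore $m$ slots apart. A router of type B offers a much smaller gain, which can be collected only in slots not taken by type A. It is worth testing exactly when enough such slots lie ahead, and this fails in precisely $H$ slots. Once the deadline is in place, the value of trying a target depends on the time that is left. By choosing the moments of the priors we make this dependence encode a quantified Boolean formula.

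Theorem~\ref{thm:main} concerns high accuracy. This is natural for fixed $\beta$, since exhaustive search reaches accuracy $\eps$ by examining $K^{O(\log(1/\eps))}$ histories. When $\beta$ may approach one, inverse polynomial accuracy is already hard.

\begin{theorem}\label{thm:fptas}
Fix $S$ with lag $m\ge2$, and let rationals $\beta$ and $\eps$ be part of the input. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $J^*$ within $\eps$, or the actions of an $\eps$-optimal strategy, in time polynomial in the input length, $1/(1-\beta)$ and $1/\eps$. This holds even in the Bernoulli case.
\end{theorem}

The mechanism here is different and involves no deadline. When a good router is found, $m-1$ other routers have already been tried, and one of them may be better still. The value of an order of exploration therefore depends on which routers are close to each other in it. Choosing the best order contains the Hamiltonian path problem.

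\section{Square-root bound for the windowed Gittins algorithm}
\label{sec:window}

We now show that the delay changes the optimal cost per interest only slightly when it is short compared with the effective horizon $1/(1-\beta)$. Put $\Lambda=(m-1)\log_2(4m)$.

\begin{theorem}\label{thm:window}
Let $m\ge2$, and let $J^{\rm w}$ be the cost of the windowed Gittins algorithm with $\kappa=\lceil((1-\beta)\Lambda)^{-1/2}\rceil$. For every $K$ and all independent priors,
$$
0\le(1-\beta)(J^{\rm w}-J^*)\le(1-\beta)(J^{\rm w}-J^0)\le3(D-1)\sqrt{(1-\beta)\Lambda}.
$$
\end{theorem}

The bound does not depend on the number of routers. It follows that, for fixed $S$ and fixed $\eps>0$, one can compute $(1-\beta)J^*$ within $\eps$ in time polynomial in the input length and $1/(1-\beta)$. Indeed, if the bound is at most $\eps/2$, it suffices to approximate $J^0$ (see Section~\ref{app:aux}). Otherwise $\beta$ is bounded away from one, and a search over a constant number of slots suffices. By Theorem~\ref{thm:fptas}, the dependence on $1/\eps$ cannot be made polynomial unless $\mathrm{P}=\mathrm{NP}$.

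\section{Conclusion}
\label{sec:conclusion}

For the theory of bandits, we have shown that the tractability given by the Gittins theorem depends on immediate feedback. One late outcome makes the discounted Bernoulli bandit PSPACE-complete, for every rational discount factor. For interest forwarding, this justifies the use of approximate strategies, and a windowed index is one that comes with a guarantee for any number of routers.

Our hard instances use many routers, and priors with many support points. We do not know whether the problem stays hard for Beta priors or for routers with a common prior.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Material}
\label{app:aux}

Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete \cite{SM73}. Deciding whether a graph has a Hamiltonian path is NP-complete \cite{GJ79}. We also use the classical theory of the undelayed problem.

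\begin{theorem}[Gittins \cite{G79}, Whittle \cite{Wh80}, Chen and Katehakis \cite{CK86}]\label{thm:gittins}
In a discounted bandit with independent Markov arms, rewards in $[0,1]$ and no delay, every strategy that always plays an arm with the best current index is optimal. The optimal reward is
$$
\frac1{1-\beta}-\int_0^{1/(1-\beta)}\prod_k\phi_k'(x)\,dx,
$$
where $\phi_k(x)$ is the optimal reward from arm $k$ alone with the option to retire for a lump sum $x$. For finite chains with rational data, $\phi_k$ is piecewise linear with breakpoints among the reward indices divided by $1-\beta$, and the indices and $\phi_k$ are computable in polynomial time by linear programming.
\end{theorem}

The Gittins algorithm of Section~\ref{sec:model} is such a strategy, for the rewards $1-X_t/D$. It leaves a router only when $\bar\nu$ has just increased. So every router other than the chosen one has $\nu=\bar\nu$, and the chosen one has the smallest $\nu$.

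If we freeze each posterior after $N$ observations, each router becomes a chain with at most $(N+1)^{|S|}$ states, and the cost of any strategy changes by at most $D\beta^N/(1-\beta)$. Hence, for fixed $S$, the undelayed value and forwarding problems are solvable in time polynomial in the input length and $1/(1-\beta)$.

In the Bernoulli case, the \emph{value} of a continuation from a history in slot $t$ is the conditional expectation of $\sum_{s\ge t}\beta^{s-t}Y_s$. The \emph{loss} of an action is the best value minus the best value of a continuation that starts with this action. An optimal strategy takes only actions of zero loss at histories of positive probability. Since the sum lies in $[0,1/(1-\beta)]$, we have the following stability property.
\begin{quote}
(P) If the posterior of $(\theta_1,\dots,\theta_K)$ is changed by at most $x$ in total variation, every loss changes by at most $2x/(1-\beta)$.
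\end{quote}
A router is \emph{new} if no interest has been sent to it yet. Other notation is local to each proof.

\subsection{Proof of Theorem \ref{thm:main}}

Part (a) follows from Section~\ref{app:aux}. For the upper bound in (b), truncate the problem after $O(\ell)$ slots and evaluate the tree of histories depth first. The depth is polynomial, and all probabilities and discounted costs have a common denominator of polynomial length. So polynomial space suffices.

For hardness we reduce a formula to an assignment game, and the game to a family of targets. We then apply Theorem~\ref{thm:clock}, whose proof is independent of this one. Let $b,\rho,\Delta$ be its constants.

An \emph{assignment game} has $H$ rounds, $K_0\ge H$ items and rational weights $w(i,k)\ge0$. A request arrives in round 1, and independently with probability $1-b$ in each later round. The player must serve a request of round $k$ at once with an unused item $i$, and gains $w(i,k)$. Let $G_i$ be the best expected total gain when item $i$ is used in round 1.

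\begin{lemma}\label{lem:game}
From a quantified Boolean formula $\Phi$ one can compute in polynomial time an assignment game and rationals $v$ and $g>0$ such that $|\max_{i\ne1}G_i-v|\le g$ and
$$
G_1\ge v+7g\ \text{ if $\Phi$ is true},\qquad G_1\le v-7g\ \text{ if $\Phi$ is false}.
$$
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the variables in the order of quantification, and add an existential variable $x_0$ in front. Create items $x_j$ and $\bar x_j$ for $0\le j\le n$, and an item $y_j$ for each universal $x_j$. Item 1 is $x_0$. Add $H$ blank items. All weights not specified below are zero.

\emph{The opening.} For $j=0,\dots,n$ in turn, we create the following rounds. If $x_j$ is universal, there is first a round in which $y_j$ has weight 1. Then, for every $j$, there is a round in which $x_j$ and $\bar x_j$ have weight 1. Let $R$ be the number of these rounds, and put $\sigma=b^R/2$. Every possible pattern of arrivals in the opening has probability at least $2\sigma$. Call a strategy \emph{proper} if it serves every request of the opening with an item of weight 1. We regard a literal as true if its item is unused after the opening.

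A \emph{test} is a set of items together with a penalty. It \emph{fails} if all its items are used in the opening. We take the following tests:
\begin{itemize}
\item for each clause, its literals together with $x_0$, with penalty 1;
\item for each universal $x_j$, the set $\{y_j,x_j\}$ with penalty 2, and the set $\{\bar x_j\}$ with penalty 1;
\item the set $\{\bar x_0\}$, with penalty $\sigma$.
\end{itemize}
Let $M$ be the number of tests and $Z$ the total penalty of those that fail. Let $Z_0$ be the number of universal variables for which both requests arrive.

Consider a proper strategy and a universal $x_j$. If no request arrives in the round of $x_j,\bar x_j$, its two tests cost nothing. Otherwise, setting $x_j$ true costs 1, while setting it false costs 2 if $y_j$ was used and 0 if not. Hence $Z\ge Z_0$. Moreover $Z\ge Z_0+1$ if some universal variable is set otherwise than to ``true exactly when $y_j$ was used''. This leaves three cases for the minimum of $\E(Z-Z_0)$ over proper strategies.
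\begin{itemize}
\item If the first item is $\bar x_0$, all clause tests pass, and the minimum is $\sigma$.
\item If the first item is $x_0$ and $\Phi$ is true, the minimum is 0. The player reads the universal values from the items $y_j$ and follows a winning strategy for $\Phi$. A missing request leaves both literals true, which does no harm.
\item If the first item is $x_0$ and $\Phi$ is false, the minimum is at least $2\sigma$. Let all requests for literals arrive, and let the requests for the $y_j$ follow a strategy that refutes $\Phi$. On this pattern $Z-Z_0\ge1$.
\end{itemize}

\emph{Collecting the penalties.} Let $s$ be the least positive integer for which $\lambda=(1-b)^{s+1}$ satisfies $2M^2\lambda\le\sigma/8$. Then $s=O(R+\log M)$. For each test, append a block of $s+1$ rounds and create $s$ spare items. In this block, the spare items and the items of the test have weight equal to its penalty. Call a block \emph{full} if all its requests arrive. Blocks are full independently of each other and of the opening, each with probability $\lambda$.

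Let $\bar G$ be the expected gain if every request received the largest weight of its round. In a full block whose test fails, at least one request gains nothing. So a proper strategy gains at most $\bar G-\lambda\E Z$. Conversely, suppose that in each block the player uses the spare items first, then an item of the test if one is left, and otherwise a blank. This can fall short of the bound only in a full block that is preceded by another full block. Its gain is therefore at least $\bar G-\lambda\E Z-2M^2\lambda^2$.

Put $g=\lambda\sigma/8\ge2M^2\lambda^2$ and $v=\bar G-\lambda(\E Z_0+\sigma)$. In the three cases above, the best gain of a proper strategy is, respectively, in $[v-g,v]$, at least $v+7g$, and at most $v-8g$. A strategy that is not proper gains at most $\bar G-2\sigma$. This is at most $v-8g$, because $\lambda(\E Z_0+2\sigma)\le\lambda(M+1)\le\sigma/8$.
\end{proof}

\begin{lemma}\label{lem:embed}
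Given an assignment game and a rational $g>0$, one can compute in polynomial time a rational $u>0$ and two families of $K_0$ targets that satisfy \eqref{eq:small} and have the following property. For some number $W'$ and all $i$,
$$
|W_i-W'-uG_i|\le ug/4\ \text{ in the first family},\qquad |W_i-W'|\le ug/4\ \text{ in the second}.
$$
\end{lemma}

\begin{proof}
\emph{The priors.} For $1\le k\le H$ let
$$
f_k(\theta)=(\theta-b)\sum_{j=0}^{H-k}\rho^{k+j-1}\theta^j .
$$
The polynomials $1,f_H,\dots,f_1$ have degrees $0,1,\dots,H$. Hence, for each item $i$, there is a unique signed measure $\xi_i$ on $\{0,1/H,\dots,1\}$ with total mass zero and
$$
\int f_k\,d\xi_i=w(i,k),\qquad k=1,\dots,H.
$$
It is found by solving a rational linear system. Let $\mu$ be the uniform distribution on this grid. Choose a rational $\zeta>0$ such that all $\mu_i=\mu+\zeta\xi_i$ are probability measures. Put
$$
\alpha=\frac{(b\rho)^H}{32HK_0},\qquad
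\eta=\min\Big\{\frac12,\ \frac{\Delta b^H}{K_0},\ \frac{\alpha\zeta g}{8HK_0^2}\Big\},\qquad u=\eta\alpha\zeta .
$$
All these numbers can be taken of polynomial length. With probability $1-\eta$, target $i$ has $\theta_i=b$. Otherwise it is \emph{exceptional}: then $\theta_i=1$ with probability $1-\alpha$, and $\theta_i$ is drawn from $\mu_i$ with probability $\alpha$. This is the first family. The second has the same $\alpha$ and $\eta$, with $\mu$ in place of every $\mu_i$.

Fix a strategy for the $H$ rounds. Let $n_i(\theta)$ be the expectation of $\sum_k\rho^{k-1}1\{I_k=i\}$ when $\theta_i=\theta$ and all other parameters equal $b$. We distinguish whether no target, one target or several targets are exceptional. This shows that the reward of the strategy is within $2HK_0^2\eta^2\le ug/4$ of
\begin{equation}\label{eq:expand}
b\sum_{k=1}^H\rho^{k-1}+\eta\big[(1-\alpha)(1-b)U+\alpha U'\big],
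\end{equation}
where
$$
U=\sum_in_i(1),\qquad U'=\sum_i\int(\theta-b)\,n_i(\theta)\,d\mu_i(\theta),\qquad |U'|\le HK_0 .
$$

\emph{The maximizers of $U$.} Call a strategy \emph{greedy} if it repeats the target after a hit and takes a new target after a miss. Let $\E_b$ denote expectation when all parameters equal $b$. Let $L_{i,k}$ be the likelihood ratio of $\theta_i=1$ against $\theta_i=b$ before round $k$. It equals $b^{-j}$ after $j$ hits and no miss, and 0 after a miss. Then
$$
U=\sum_k\rho^{k-1}\E_bL_{I_k,k},\qquad L_{I_k,k}\le\Psi_k:=1+\sum_i(L_{i,k}-1)^+ .
$$
Using a target with ratio $x\ge1$ raises $\Psi$ in expectation by $b(x/b-1)-(x-1)=1-b$. Using a target with ratio 0 leaves $\Psi$ unchanged. Therefore $\E_b\Psi_k\le1+(k-1)(1-b)$.

Greedy strategies attain both bounds in every round, so they share the maximal value $U^*$ of $U$. Any other strategy has a history, of probability at least $b^H$, at which it first departs from the greedy rule. There $L_{I_k,k}\le\Psi_k-1$, because $1/b\ge2$. Such a strategy has $U\le U^*-(b\rho)^H$. Now $(1-\alpha)(1-b)(b\rho)^H>2\alpha HK_0$. Hence, for each choice of the first target, \eqref{eq:expand} is maximized by a greedy strategy.

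\emph{Greedy strategies play the game.} Under $\E_b$, a greedy strategy needs a new target in round 1, and independently with probability $1-b$ in each later round. Greedy strategies are thus exactly the strategies of the assignment game. Let $P_i(k)$ be the probability that item $i$ is assigned in round $k$. This probability is unaffected by $\theta_i$, since target $i$ has not been used before. Once taken, the target is still in use $j$ rounds later with probability $\theta_i^j$. So $(\theta-b)n_i(\theta)=\sum_kP_i(k)f_k(\theta)$, and
$$
U'=\sum_k\Big(\sum_iP_i(k)\Big)\int f_k\,d\mu+\zeta\sum_{i,k}P_i(k)\,w(i,k).
$$
The first term does not depend on the strategy, since $\sum_iP_i(k)$ is the probability of a request in round $k$. The second is $\zeta$ times the gain in the game, and it is absent for the second family. Substitution into \eqref{eq:expand} proves the lemma.
\end{proof}

To finish, apply Lemma~\ref{lem:game} to $\Phi$, then Lemma~\ref{lem:embed}, and then Theorem~\ref{thm:clock} to both families. Choose $N$ and $\ell$, both polynomial, so that $\beta^N/(1-\beta)$ and $2^{-\ell}$ are at most $\min\{\Delta,\beta^{m-1}ug/8\}$.

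By \eqref{eq:JV}, two calls to the value problem give both values $V^*$ within $2^{-\ell}$. Their difference, divided by $\beta^{m-1}u$, is within $g$ of $\max_iG_i$. This maximum is at least $v+7g$ if $\Phi$ is true and at most $v+g$ otherwise, so the two calls decide $\Phi$.

Likewise, a $2^{-\ell}$-optimal strategy for the first family uses in slot $m-1$ a target $i$ with $G_i\ge\max_jG_j-g$. Thus $i=1$ if and only if $\Phi$ is true. No reply arrives before slot $m$, so $m$ calls to the forwarding problem reveal $i$. \qed

\subsection{Proof of Theorem \ref{thm:clock}}

\paragraph{Step 0: the constants.}
Let $h_0$ be the least integer with $1-\beta^{mh_0}>\beta$, and put $L=H+h_0+1$. Let $\cF$ be the set of slots other than $0,m,\dots,(L-1)m$. Let $\cT=\{m-1,2m-1,\dots,Hm-1\}$, which is a subset of $\cF$ because $m\ge2$. For $t=jm+r\in\cF$ with $0\le r<m$, put $h=(L-j-2)^+$. Summing geometric series gives
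$$
R_t:=\sum_{s\in\cF,\ s\ge t+m}\beta^{s-t}=\frac{\beta^m}{1-\beta}-\frac{\beta^m}{1-\beta^m}\,\beta^{m-r}(1-\beta^{mh}).
$$
We have $t\in\cT$ exactly when $r=m-1$ and $h\ge h_0$. In that case $\beta^{m-r}(1-\beta^{mh})\ge\beta(1-\beta^{mh_0})>\beta^2$. In every other case this quantity is at most $\beta^2$. Hence there are rationals $c>c_0>0$, depending only on $m$ and $\beta$, with
\begin{equation}\label{eq:sep}
R_t\le c-c_0\ \text{ for }t\in\cT,\qquad R_t\ge c+c_0\ \text{ for }t\in\cF\setminus\cT .
\end{equation}
Choose a rational $b\in(0,1/2]$ so small that
\begin{equation}\label{eq:b}
b\sum_{n\ge0}(2n+c)\beta^n\le c_0/2 .
\end{equation}
Put $Q=(1-b)\beta^m/(1-\beta)$. Choose a rational $p<b$ slightly above $b/(1+Q)$, so that
$$
g_+:=pQ-(b-p)>0,\qquad g_-:=(b-p)-(1-p)pQ>0 .
$$
Finally, let
$$
c_1=\min\{1-b,\ g_-,\ (1-\beta)g_+\},\qquad\tau=\frac{(1-\beta)c_1}{2},\qquad q=\frac{b}{1+c\tau},
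$$
and $\rho=\beta^m(1-p)(1-q)^{m-2}$. We add the routers of Table~\ref{tab:routers}. The \emph{schedule} prescribes a new router of type A outside $\cF$, a target in $\cT$, and a new router of type B in $\cF\setminus\cT$.

In Steps 1 and 2 we study the \emph{reference system}, in which every target has $\theta=b$ with certainty.

\paragraph{Step 1: routers of type A.}
\emph{Rule A} is the following. If a hit of type A is known, use that router. Otherwise use a new router of type A outside $\cF$, and a router of another kind in $\cF$. We claim that, at any history that obeys Rule A, each action that violates it has loss at least $c_1/2$.

Suppose first that all routers not of type A have $\theta=b$. If a hit of type A is known, Rule A earns 1 in every slot, and a violation loses at least $1-b$.

Otherwise, let $t$ be the current slot, and let $T$ be the first slot in which a hit of type A is known. From $T$ on it is best to use that router. Relative to the baseline $b$ per slot, this earns $Q\beta^{T-m-t}$, which we credit to the slot $T-m$ of the hit. Suppose that a new router of type A is used in a slot $s<T$, and that $j$ routers of type A had their first use in slots $s-m+1,\dots,s-1$. Then slot $s$ brings the first hit of type A with conditional probability $p(1-p)^j$. A repeated use never brings the first hit. Up to a term that does not depend on the continuation, the value is therefore $\E\sum_{t\le s<T}\beta^{s-t}r_s$, where
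\begin{itemize}
\item $r_s=0$ for a router not of type A;
\item $r_s=p(1-p)^jQ-(b-p)$ for a new router of type A;
\item $r_s\le-(b-p)$ for a router of type A that is not new.
\end{itemize}
Call the use of a new router of type A \emph{clean} if $s<T$ and $j=0$. A clean use has $r_s=g_+$, and every other use of type A has $r_s\le-g_-$.

Let $t'$ be the first multiple of $m$ with $t'\ge t$. The $(n+1)$-st clean use from slot $t$ on cannot occur before slot $t'+nm$. It occurs only if the previous $n$ clean uses are misses, and so is the interest of type A that is unresolved in slot $t$, if there is one. While new routers of type A remain, Rule A makes each clean use in this earliest slot and with this largest probability. It has no negative terms, so it is optimal.

A use of type A in a slot $t\in\cF$ is not clean, and loses at least $g_-$. A violation in a slot $t\notin\cF$ postpones the earliest slot of every clean use by one, and loses at least $(1-\beta)g_+$. So every violation loses at least $c_1$.

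In the reference system itself, routers not of type A have $\theta\le b+\tau$. They are independent of those of type A, so in the argument above their outcomes act only as randomization. The upper bounds on the values thus increase by at most $\tau/(1-\beta)=c_1/2$. The value of Rule A is still available by using a target in $\cF$. This proves the claim.

\paragraph{Step 2: routers of type B.}
Consider a history in a slot $t\in\cF$, $t<N$, that has followed the schedule, with no auxiliary hit known. We compare the actions not of type A. By Step 1, the best continuation after any of them obeys Rule A. Outcomes of targets carry no information and can be ignored. Once a hit of type B is known, that router is best in all slots that Rule A leaves free. A continuation is therefore described by the fixed sequence of routers that it uses in $\cF$ while no auxiliary hit is known.

Let $z_s=1$ if this sequence, or the history for $s<t$, has a router of type B in slot $s$, and let $z_s=0$ otherwise. Let $q_s$ be the probability that it gives a hit of type B in slot $s$, given that it gave none before. Then $q_s=0$ if $z_s=0$, and $q_s=q$ for a new router of type B. For a repeated one,
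$$
q_s\le q':=\frac{q(1-b-\tau)}{1-q}<q .
$$
Let $\omega_s$ be $\beta^{s-t}$ times the conditional probability that no hit of type A is known in slot $s$.

The mean reward of a target falls short of $b+\tau$ by $\tau$. For a router of type B with no known hit, the shortfall is at least $\tau+b-q=\tau(1+cq)$, with equality if the router is new. So, up to a term that does not depend on the sequence, the value is at most $-\tau\Sigma$, where
$$
\Sigma=\sum_{s\in\cF,\ s\ge t}\omega_s\,(1+cqz_s)\prod_{l=t-m+1}^{s-m}(1-q_l).
$$
Equality holds if no router of type B is repeated.

Replace every $q_l$ by $qz_l$, and call the result $\Sigma(z)$. Then $\Sigma\ge\Sigma(z)$. One of the slots $t+m$ and $t+m+1$ lies in $\cF$. Its term shows that, if slot $t$ repeats a router of type B, then
\begin{equation}\label{eq:repeat}
\Sigma\ge\Sigma(z)+(q-q')\big(\beta(1-b)^2\big)^{m+1}.
\end{equation}
Now let $x\in\cF$, $x\ge t$. Changing $z_x$ from 0 to 1 changes $\Sigma(z)$ by
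$$
q\,\omega_x\,(c-\tilde R_x)\prod_{l=t-m+1}^{x-m}(1-qz_l),
$$
where
$$
\tilde R_x=\sum_{s\in\cF,\ s\ge x+m}\frac{\omega_s}{\omega_x}\,(1+cqz_s)\prod_{\substack{x-m<l\le s-m\\ l\ne x}}(1-qz_l).
$$
Since $p,q<b$, each term of $\tilde R_x$ is $\beta^{s-x}$ times a factor between $(1-b)^{2(s-x)}$ and $1+cb$. By \eqref{eq:b}, we get $|\tilde R_x-R_x|\le c_0/2$ whatever the other coordinates of $z$ are. By \eqref{eq:sep}, the change is positive for $x\in\cT$ and negative for $x\in\cF\setminus\cT$.

We can thus correct the coordinates one at a time, and the sums converge by discounting. It follows that the sequence $z^*$ of the schedule minimizes $\Sigma(z)$, and that
\begin{equation}\label{eq:flip}
\Sigma(z)\ge\Sigma(z^*)+qc_0/2\qquad\text{if }z_t\ne z_t^* .
\end{equation}
There are enough new routers of type B to follow the schedule in all slots before $2N$. As $t<N$, the value $-\tau\Sigma(z^*)$ is attained up to $O(\beta^N)$.

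Take $N_0$ large. By Step 1, \eqref{eq:repeat} and \eqref{eq:flip}, there is a rational $c_2\in(0,\tau]$, depending only on $m$ and $\beta$, for which the reference system has property (i) below.
\begin{enumerate}
\item[(i)] At a history in a slot $t<N$ that has followed the schedule, with no auxiliary hit known, every action outside the schedule has loss at least $c_2$.
\item[(ii)] At any history with an auxiliary hit known, every target has loss at least $c_2$.
\end{enumerate}
Property (ii) holds because the router with the known hit has $\theta\ge b+\tau$. It can be used in place of the target, whose outcome can be simulated.

\paragraph{Step 3: the actual targets.}
Put $\Delta=\min\{(1-\beta)c_2/4,\ \beta^mc_2/2\}$. After at most $H$ outcomes, the posterior of a target has mass at most
$$
\frac{\eta}{\eta+(1-\eta)b^H}\le\eta b^{-H}
$$
outside $\theta=b$. By \eqref{eq:small} and (P), properties (i) and (ii) hold in the actual system, with $c_2/2$ in place of $c_2$, at histories with at most $H$ interests sent to targets.

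By induction on $t<N$, an optimal strategy follows the schedule until an auxiliary hit is known, and uses no target afterwards. In particular it sends at most $H$ interests to targets before slot $N$, which sustains the induction. The same holds for the best strategy that follows the schedule in the first $m$ slots and uses a given target $i$ in slot $m-1$. Let $V_i$ be its reward, so that $V^*=\max_iV_i$.

In the $k$-th slot of $\cT$, namely $km-1$, the outcomes of slots $0,\dots,(k-1)m-1$ are known. They include all earlier outcomes of targets, $k-1$ outcomes of type A, and $(k-1)(m-2)$ outcomes of type B. So this slot goes to a target with probability $((1-p)(1-q)^{m-2})^{k-1}$, independently of the targets. The targets therefore face the undelayed problem with weights $\beta^{m-1}\rho^{k-1}$. Their best contribution is $\beta^{m-1}W_i$.

Let $C$ be the expected reward from auxiliary routers when one follows the schedule until an auxiliary hit is known or slot $N$ is reached, and then continues optimally with auxiliary routers only. It does not depend on the targets. The reward $C+\beta^{m-1}W_i$ is attainable. By the above, it also bounds the part of $V_i$ that is earned before slot $N$. Thus
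$$
0\le V_i-C-\beta^{m-1}W_i\le\frac{\beta^N}{1-\beta},
$$
which gives the first assertion. A strategy that leaves the schedule in the first $m$ slots loses at least $\beta^{m-1}c_2/2>\Delta$. So a strategy with $V\ge V^*-\eps$ uses in slot $m-1$ a target $i$ with $V_i\ge V^*-\eps$, which gives the second assertion. \qed

\subsection{Proof of Theorem \ref{thm:fptas}}

In this proof, the constants in $O(\cdot)$ depend only on $m$.

\paragraph{Step 1: an ordering problem.}
Given a graph with $n_0$ vertices, create $m$ copies of each vertex, $n=mn_0$ in all. For distinct copies $i$ and $j$, let $w_{ij}=n^2$ if they belong to the same vertex, $w_{ij}=1$ if they belong to adjacent vertices, and $w_{ij}=0$ otherwise. The \emph{score} of an ordering of the copies is the total weight of the pairs at distance less than $m$. Let $w^*$ be the best score.

The unit weights add up to less than $n^2$, so a best ordering keeps the copies of each vertex consecutive. Two successive groups then have $\binom m2$ pairs at distance less than $m$ between them, and other groups have none. Hence $w^*=\binom m2(n_0n^2+n_0-1)$ if and only if the graph has a Hamiltonian path.

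\paragraph{Step 2: the priors.}
Let $M=3\binom n2$, and let $\lambda$ be the uniform distribution on the points $x_r=\frac12+\frac r{2M}$, $0\le r\le M$. Its distribution function at $x_r$ is $F(r)=(r+1)/(M+1)$, and its mean is $3/4$.

Split $\{0,\dots,M-1\}$ into triples of consecutive integers, one for each pair $i<j$. Put $\gamma=1/(4M+4)$. On the triple of $i<j$, let
$$
f_i=\gamma\,(1,-2,1),\qquad f_j=-\gamma\,w_{ij}n^{-2}\,(1,-2,1),
$$
and let $f_k=0$ for all other $k$. Set $f_i(-1)=f_i(M)=0$. The increments of $f_i$ are at most $3\gamma$ in absolute value, so $F+f_i$ is the distribution function of a law $\lambda_i$. Since $\sum_rf_i(r)=0$, this law has mean $3/4$. Since also $\sum_rF(r)f_i(r)=0$, independent draws from $\lambda_i$ and $\lambda_j$ satisfy
\begin{equation}\label{eq:max}
\E\max(\theta_i,\theta_j)=1-\frac1{2M}\sum_{r<M}(F+f_i)(r)\,(F+f_j)(r)=C_0+\zeta w_{ij},\qquad\zeta=\frac{3\gamma^2}{Mn^2},
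\end{equation}
where $C_0$ does not depend on $i$ and $j$.

Let $\delta=\lceil C_1n/\zeta\rceil^{-3}$ for a large constant $C_1$. Put $\beta=1-\delta$, $K=\delta^{-2}$ and $p=\delta^4$. We take one router for each copy and $K-n$ \emph{neutral} routers. A neutral router has $\lambda_i=\lambda$ and zero weights, so \eqref{eq:max} holds for all pairs of distinct routers.

The prior of router $i$ puts mass $p\lambda_i(x_r)/x_r$ on each $x_r$, and the rest on 0. Thus $\theta_i>0$ with probability at most $2p$. The first interest sent to $i$ is a hit with probability $p$, and the posterior is then $\lambda_i$. After one or more misses and no hit, the hit probability is at most $p/(4(1-p))\le p/3$.

\paragraph{Step 3: after the first hit.}
Once a hit is known, an optimal continuation uses only routers with known hits. Indeed, setting $\theta=0$ for all other routers changes the posterior by at most $2pK$. After this change, using one of them loses at least $1/2$. By (P), its actual loss is at least $1/2-4pK/\delta>0$.

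Let $a=(a_0,a_1,\dots)$ be the routers that a strategy uses while no hit is known, and let $V(a)$ be the best reward of a strategy with this sequence. Let $q_t$ be the probability of a hit in slot $t$ given no earlier hit, and put $P_t=\prod_{s<t}(1-q_s)$. Let $\Gamma_t$ be the best conditional expectation of $\sum_{s\ge t}\beta^{s-t}Y_s$, given that the first hit occurs in slot $t$. Then
$$
V(a)=\sum_t\beta^tP_t\,q_t\,\Gamma_t .
$$

Call slot $t$ \emph{regular} if each of $a_t,\dots,a_{t+m-1}$ is new when it is used. For such $t$, the number $\Gamma_t$ depends only on the laws of these $m$ routers. Let $\Gamma$ be its value when all of them are neutral. The first $m$ slots contribute the same amount to $\Gamma_t$ for all laws. For the reward from slot $t+m$ on, discounted to that slot, there are three cases.
\begin{itemize}
\item Slots $t+1,\dots,t+m-1$ bring no hit. Then only $a_t$ is used, and the reward is $3/(4\delta)$.
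\item Only slot $t+l$ brings a hit, which has probability $p(1-p)^{m-2}$. Then the reward is at most $\E\max(\theta_{a_t},\theta_{a_{t+l}})/\delta$. This is attained up to $O(\delta^{-2/3})$ by sampling both routers $\delta^{-2/3}$ times and keeping the one with more hits, since both estimates have mean absolute error at most $\delta^{1/3}$.
\item There are two or more further hits. This has probability $O(p^2)$, and the reward is at most $1/\delta$.
\end{itemize}
By \eqref{eq:max}, every regular slot satisfies
\begin{equation}\label{eq:gamma}
\Gamma_t-\Gamma=\frac p\delta\Big(\zeta\sum_{l=1}^{m-1}w_{a_ta_{t+l}}+O(\delta^{1/3})\Big).
\end{equation}
The left side is exactly zero except in the at most $mn$ regular slots that involve a copy of a vertex.

\paragraph{Step 4: the order of exploration.}
Define $V_0$ by $V_0=p\Gamma+\beta(1-p)V_0$. We have $3/(4\delta)-m\le\Gamma\le1/\delta$ and $0\le V_0\le1$. A telescoping sum gives
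$$
V(a)-V_0=\sum_t\beta^tP_t\,e_t,\qquad e_t=q_t(\Gamma_t-\beta V_0)-p(\Gamma-\beta V_0).
$$
If $a_t$ is a repetition, then $q_t\le p/3$, and so $e_t\le-p/(4\delta)$. If $a_t$ is new, then $e_t=p(\Gamma_t-\Gamma)$. In the latter case Step 3 gives $\Gamma_t\le m+3/(4\delta)+2mp/\delta$, so that $e_t\le O(p)$.

If $a_t$ is new but $t$ is not regular, a repetition follows within $m-1$ slots. The weights $\beta^tP_t$ change by a factor of at most 2 over this distance. Hence the slots that are not regular contribute a nonpositive total. The regular slots after $K-m$ contribute $O(e^{-1/\delta})$.

Let $w(a)$ be the score of the ordering of the copies by first appearance in $a_0,\dots,a_{K-1}$, with any missing copies placed last. Put $\eps=p^2\zeta/(10\delta)$. For $C_1$ large, \eqref{eq:gamma} yields
\begin{equation}\label{eq:upper}
V(a)\le V_0+10\eps\,w(a)+\eps .
\end{equation}
Conversely, use the copies in a best ordering, followed by all the neutral routers. Every slot up to $K-m$ is then regular, the later slots contribute $O(e^{-1/\delta})$ in absolute value, and $\beta^tP_t\ge1-2n\delta$ for $t<n$. So \eqref{eq:gamma} gives $V^*\ge V_0+10\eps w^*-\eps$. Together with \eqref{eq:upper},
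$$
|V^*-V_0-10\eps w^*|\le\eps .
$$
In the same way, $|V^*-V_0|\le\eps$ when all $K$ routers are neutral. Approximations of these two values within $\eps$ determine the integer $w^*$ within $0.4$. Also, by \eqref{eq:upper}, an $\eps$-optimal strategy has $w(a)=w^*$, and $w(a)$ is found by running the strategy for $K$ slots on misses. Since $K$, $1/\delta$ and $1/\eps$ are polynomial in $n_0$, either algorithm would decide the Hamiltonian path problem in polynomial time. \qed

\subsection{Proof of Theorem \ref{thm:window}}

We first show that each router $k$ is closed in at most $\kappa\Lambda$ slots. If it is closed in slot $t$, then $n_k(t)<\kappa o_k(t)\le\kappa(m-1)$, and
$$
n_k(t+m-1)=n_k(t)+o_k(t)>(1+1/\kappa)\,n_k(t).
$$
Let $t_0$ be the first slot in which $k$ is closed, and let $t_{j+1}$ be the first such slot from $t_j+m-1$ on. The counts are integers, so $n_k(t_\kappa)\ge\kappa$. Since $(1+1/\kappa)^\kappa\ge2$, we get $n_k(t_{\kappa(1+i)})\ge2^i\kappa$ whenever this slot exists. So there are at most $\kappa(1+\lceil\log_2(m-1)\rceil)\le\kappa\log_2(4m)$ slots $t_j$. Each accounts for at most $m-1$ closed slots, which proves the claim.

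Now draw a sequence of delays for each router. Run the undelayed Gittins algorithm and the windowed algorithm on the same sequences, with separate draws for the excluded interests. Give the $(n+1)$-st delay of router $k$ the key $(\bar\nu_k(n),k,n)$, and order the keys lexicographically. The keys of each router increase with $n$. Therefore, in slots $0,\dots,s$ the Gittins algorithm takes the $s+1$ delays with the smallest keys. Let $s_k$ of them belong to router $k$.

In the windowed run, call $k$ \emph{unfinished} while $n_k<s_k$. By the order of the keys, an open unfinished router is preferred to every finished one. The slots in which some router is unfinished form an initial segment, and they are of two kinds.
\begin{itemize}
\item The interest goes to an open unfinished router $k$. After such a slot, $k$ has received $n_k+o_k+1\le(1+1/\kappa)(s_k-1)+1$ interests. Summing over the routers with $s_k\ge1$, there are at most $(1+1/\kappa)s+1$ such slots.
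\item All unfinished routers are closed. Some router is unfinished throughout the segment, so there are at most $\kappa\Lambda$ such slots.
\end{itemize}
Hence the delay that the Gittins algorithm takes in slot $s$ is taken by the windowed algorithm no later than slot $(1+1/\kappa)s+\kappa\Lambda$.

The savings $D-X_t$ lie in $[0,D-1]$. Comparing them term by term,
$$
\frac{(1-\beta)(J^{\rm w}-J^0)}{D-1}\le(1-\beta)\sum_{s\ge0}\big(\beta^s-\beta^{(1+1/\kappa)s+\kappa\Lambda}\big)\le1-\frac{\beta^{\kappa\Lambda}}{1+1/\kappa}\le\frac1\kappa+(1-\beta)\kappa\Lambda ,
$$
where we used $1-\beta^x\le x(1-\beta)$ for $x\ge1$. If $(1-\beta)\Lambda\le1$, the right side is at most $3\sqrt{(1-\beta)\Lambda}$. Otherwise the theorem holds because the left side is at most 1. \qed

\newpage
\tableofcontents

\end{document}
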